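# A PTAS for Kernel k-Means Clustering with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In kernel k-means clustering, a set of $n$ points in $\mathbb R^D$ is mapped into a Hilbert space, and the images are partitioned into $k$ clusters with the least sum of squared errors. For the standard kernels this space has infinite dimension, and the known approximation schemes take time exponential in $k$, even for the Gaussian kernel in the plane.

We give a PTAS for unrestricted $k$ whenever the *input* has bounded doubling dimension $d$. It works for every continuous kernel that depends only on Euclidean distance, provided that $D\ge 2$. The running time is $nD(\log n\Phi)^{c}$, where $\Phi$ is the spread of the input and $c=c(\epsilon,d)$ is independent of $k$, of the kernel and of its bandwidth. The problem becomes APX-hard if the dimension is unbounded, if the kernel is only translation invariant, or if it is defined only on the line.

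**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** kernel k-means, approximation schemes, doubling metrics

## 1. INTRODUCTION

Clustering asks for a division of a data set into groups of similar items. The k-means objective rates a division by the squared distances from the points to their cluster means. Its optimal clusters are separated by hyperplanes, which is too rigid for many data sets. Kernel k-means [20, 11] therefore first applies a map $\phi$ into a Hilbert space, accessed through the kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$. The usual choices, such as the Gaussian kernel $e^{-|x-y|^2/\sigma^2}$ and the Laplace, Matérn and Cauchy kernels, depend only on $|x-y|$.

Approximation schemes for k-means come in two families. The first allows any dimension and is exponential in $k$. It includes the scheme of Kumar, Sabharwal and Sen [19] and that of Feldman, Monemizadeh and Sohler [13], which runs in time $O(nkD+D\,\mathrm{poly}(k/\epsilon)+2^{\tilde O(k/\epsilon)})$. The authors of [13] pointed out that their dimension-free weak coreset gives a scheme for kernel k-means in feature spaces of any finite dimension. Jiang et al. [17] later treated arbitrary kernels, again in time exponential in $k$.

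The second family allows any $k$ and needs bounded dimension. Friggstad et al. [15] and Cohen-Addad et al. [10] obtained such schemes by local search. Cohen-Addad, Feldmann and Saulpic [8] reached near-linear time; see [9] for the dependence on $\epsilon$. Without either restriction k-means is APX-hard [4].

Kernel k-means with many clusters is covered by neither family, even for planar data. If $n$ points are far apart compared with $\sigma$, their Gaussian images are almost orthonormal and have doubling dimension about $\log n$. A good center may also be an average of points from distant places. For large $k$ we know of no earlier guarantee better than the constant factors for general Euclidean k-means (see, e.g., [1]).

**Our results.**
We show that only the dimension of the input matters. For every isotropic kernel on $\mathbb R^D$, $D\ge2$, and every $k$, we compute a $(1+\epsilon)$-approximation in time
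$$nD\,(\log n\Phi)^{c(\epsilon,d)}$$
(Theorem 11). Here $d$ is the doubling dimension of the input and $\Phi$ is the ratio of its largest to its smallest positive distance.

For fixed $\epsilon$ and $d$ this is polynomial in the input length. For polynomial spread it is $g(\epsilon,d)\,Dn^{1+o(1)}$. The kernel is a black box and need not be monotone, smooth or bounded. Ordinary k-means with unrestricted centers is a special case. The constant $c$ is large, and we make no practical claim.

The hypotheses cannot simply be dropped (Theorem 13). In particular, general isotropic kernels on the line are APX-hard, although all isotropic kernels on the plane admit a PTAS.

**Our techniques.**
We construct a random tree of cells such that, in some nearly optimal clustering, only a bounded number of clusters cross each cell. The obstacle is that many clusters can overlap in the input while their centers are far apart in the feature space, so merging them is expensive.

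We shrink such clusters instead. A cluster is cut into parts, and one part survives, with probability proportional to its cardinality. The other points go to a few shared centers, which are the centers of smallest enclosing balls in the feature space. An exact identity shows that this costs almost nothing, provided that a small set fits into a ball whose squared radius is about *half* of any much longer squared distance. Every isotropic kernel in at least two dimensions has this property.

**Other related work.**
Dynamic programming over random dissections, and patching a solution where it crosses a cell too often, go back to Arora [2]; see [3] for k-median. We use Talwar's split tree [21]. From [8] we take three ideas: moving badly cut points to the centers of an earlier solution, exchanging badly cut centers, and iterating. The offers in Section 4 are a form of well-separated pairs [7], and we trim tables as in [16].

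Driemel et al. [12] treat k-median in metrics of which only a part is doubling. In our feature space neither the points nor the centers are. Behsaz et al. [5] give a quasi-polynomial scheme for the related min-sum objective in doubling metrics. Nyström methods [22] reduce kernel k-means to k-means in a dimension that grows with $k$. For arbitrary kernels, $\Omega(nk/\epsilon)$ kernel evaluations are necessary [14], and the exponent of [13] is conditionally almost optimal [18].

## 2. PRELIMINARIES

We write $|x-y|$ for distances in the input, $\|\cdot\|$ for the norm of the feature space, and $B(x,r)$ for closed balls in the input. Logarithms have base 2.

**Definition 1 (Isotropic kernel).** *A continuous map $\phi$ from $\mathbb R^D$ into a real Hilbert space is isotropic if, for some function $\psi$,*
$$\Delta(x,y):=\|\phi(x)-\phi(y)\|^2=\psi(|x-y|).$$

A continuous positive definite kernel $K(x,y)=K_0(|x-y|)$ gives $\psi=2(K_0(0)-K_0)$. The identity map gives $\psi(t)=t^2$. We assume $\psi\not\equiv0$ and, until Section 5.3, $D\ge2$. Arithmetic operations and evaluations of $\psi$ take unit time.

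**Definition 2 (Kernel k-means).** *The cost of a cluster $C$ is*
$$\mathbf{cost}(C)=\min_c\sum_{x\in C}\|\phi(x)-c\|^2=\frac1{2|C|}\sum_{x,y\in C}\Delta(x,y).$$
*Given a multiset $\mathcal P$ of $n$ points, we seek a partition into at most $k$ clusters of minimum total cost. This minimum is $\mathbf{OPT}$.*

We assume that each ball of $\mathcal P$ can be covered by $2^d$ balls of half the radius, where $d\ge1$. We scale so that all positive distances lie in $[1,\Phi]$, with $\Phi=2^H\ge2$. We may assume that $\mathcal P$ has more than $k$ distinct points.

For a compactly supported probability measure $\mu$, let $c_\mu=\mathbf E_{y\sim\mu}\phi(y)$ and $V(\mu)=\frac12\mathbf E_{y,y'\sim\mu}\Delta(y,y')$. Then
$$\|\phi(x)-c_\mu\|^2=\mathbf E_{y\sim\mu}\Delta(x,y)-V(\mu).\tag{1}$$
The center of the smallest ball enclosing a finite set $\phi(S)$ is a convex combination of points of $\phi(S)$ on the boundary of that ball. So if the radius is $R$, the center is $c_\mu$ for a measure $\mu$ on $S$ with $V(\mu)=R^2$.

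The next lemma contains everything that we need about the kernel.

**Lemma 3.** *There are nondecreasing functions $\Psi$ and $\varrho$ with $\Psi(0)=0$, and for each $\xi\in(0,1/2]$ a number $\theta(\xi)\in(0,\xi]$ depending only on $\xi$, such that for all $t>0$:*

*(a) $0<\psi(t)\le\Psi(t)\le10\psi(t)$, $\ \Psi(t)/40\le\varrho(t)\le\Psi(t)$, and $\Psi(\lambda t)\le\lambda^2\Psi(t)$ for $\lambda\ge1$.*

*(b) If $|t'-t|\le\theta(\xi)t$, then $|\psi(t')-\psi(t)|\le\xi\psi(t)$.*

*(c) The image of each finite set of diameter at most $t$ lies in a ball of squared radius $\varrho(t)$, and $\varrho(\theta(\xi)t)\le(1+\xi)\psi(t)/2$.*

**Proof.** On a plane, $x\mapsto\psi(|x|)$ is continuous and conditionally negative definite. Averaging its Lévy–Khinchin representation [6] over rotations gives
$$\psi(t)=b_0t^2+\int_0^\infty(1-J_0(\omega t))\,d\nu(\omega),$$
where $b_0\ge0$, $\nu\ge0$ and $\int\min(\omega^2,1)\,d\nu<\infty$. The Bessel function $J_0$ satisfies the standard bounds
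$$\tfrac15\min(u^2,1)\le1-J_0(u)\le\min(u^2/4,2),\quad |J_0(u)|\le u^{-1/2},\quad |J_0'(u)|\le\min(u/2,1).$$

(a) Put $\Psi(t)=b_0t^2+2\int\min(\omega^2t^2,1)\,d\nu$. Let $\varrho(t)$ be the supremum of the squared enclosing radii of the images of finite sets of diameter at most $t$. Two points at distance $t$ show that $\varrho(t)\ge\psi(t)/4$. Centering a ball at one image shows that $\varrho(t)\le\Psi(t)$. The other claims follow from the bounds on $J_0$.

(b) Let $\theta\le1/2$ and $|u'-u|\le\theta u$. Then
$$|J_0(u')-J_0(u)|\le\min(\theta u^2,\theta u,3u^{-1/2})\le3\theta^{1/3}\min(u^2,1).$$
Hence $|t'-t|\le\theta t$ implies $|\psi(t')-\psi(t)|\le3\theta^{1/3}\Psi(t)$.

(c) By scaling, let $t=1$ and $\Psi(1)=1$. Let $1/\zeta$ be a large integer and $\Gamma=\zeta^{-6}$. Since $\nu[1,\infty)\le1$, some $i\in\{1,\dots,1/\zeta\}$ has $\nu[\Gamma^i,\Gamma^{i+1})\le\zeta$. Put $\psi_0=\nu[\Gamma^{i+1},\infty)$ and $r=\Gamma^{-i-1/2}$. The decay of $J_0$ gives $\psi(1)\ge\psi_0-\zeta$.

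Consider $\psi(u)$ for $u\in[\zeta r,2r]$. The quadratic term and the frequencies below $\Gamma^i$ contribute at most $4/\Gamma$. The band $[\Gamma^i,\Gamma^{i+1})$ contributes at most $2\zeta$. Higher frequencies have $\omega u\ge\zeta^{-2}$, and so $|J_0(\omega u)|\le\zeta$. Therefore $|\psi(u)-\psi_0|=O(\zeta)$.

Let $S$ have diameter at most $r/2$, and let $\mu$ be uniform on a circle of radius $r$ around a point of $S$. All distances between $S$ and the circle lie in $[\zeta r,2r]$. So does the distance between two random points of the circle, with probability at least $1-\zeta$. By (1), every $x\in S$ has
$$\|\phi(x)-c_\mu\|^2\le\psi_0-\psi_0/2+O(\zeta)\le\psi(1)/2+O(\zeta).$$
Since $\psi(1)\ge1/10$, it suffices to take $\zeta$ to be a small constant times $\xi$, and $\theta(\xi)\le\Gamma^{-1/\zeta-1}$. □

A *hierarchy* is a sequence of partitions of $\mathcal P$, one for each level $i\in\mathbb Z$, in which each level refines the next. The cells of level $i$ have diameter at most $2^i$, and coincident points are never separated. Cells of different levels are regarded as distinct. The cells of level $-\infty$ are the single locations.

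**Lemma 4 (see [21, 8]).** *(i) There is a hierarchy $\mathcal G$ in which, for $\lambda\ge2$, every subset of $\mathcal P$ of diameter at most $\lambda2^i$ meets $\lambda^{O(d)}$ cells of level $i$.*

*(ii) For some $A=2^{O(d)}$, one can sample in time $2^{O(d)}nDH$ a hierarchy $\mathcal T$ with a single cell of level $H$ and at most $A$ children per cell. Any fixed subset of $\mathcal P$ of diameter at most $r$ is split by level $i$ with probability at most $Ar/2^i$.*

For (i), take nested $2^{i-3}$-nets and link each net point to a nearest point of the next net. For (ii), at each level $i<H$ take a $2^{i-2}$-net and a uniform radius in $[2^{i-2},2^{i-1}]$. Assign every point to the first net point within that radius, and intersect this partition with the level above. The bound on splitting follows by summing over the levels $l\ge i$: at level $l$ the radius must fall into one of $2^{O(d)}$ intervals of length $r$.

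## 3. THE CONSTRUCTION

Let $\eta$ be a sufficiently small constant times $\epsilon$. Put
$$\xi=\eta^3,\qquad\gamma=\eta^4,\qquad p=\eta^5,\qquad j=\lceil\log(2A/p)\rceil,\qquad q=j+6+\lceil\log(2/\theta(\eta))\rceil .$$
A quantity is *bounded* if it is at most a function of $\eta$ and $d$. The constants in $O(\cdot)$ are absolute.

Let $\mathrm{lev}(r)=\lceil\log r\rceil$ and $\mathrm{lev}(0)=-\infty$. A ball $B(x,r)$ with $x\in\mathcal P$ is *badly cut* if its points of $\mathcal P$ do not lie in one cell of $\mathcal T$ of level $\mathrm{lev}(r)+j$. For a fixed ball this has probability at most $p$.

The algorithm works in rounds. Each round takes a clustering with at most $k$ clusters and produces a new one.

*Step 1.* Choose a uniformly random member of each cluster. Let $L$ be the set of chosen points, and let $\ell(x)$ be the one from the cluster of $x$. Put $\Lambda=\sum_x\Delta(x,\ell(x))$.

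*Step 2.* Sample $\mathcal T$. If $B(x,|x-\ell(x)|)$ is badly cut, move $x$ to $\tilde x=\ell(x)$. Otherwise let $\tilde x=x$.

*Step 3.* Define coarse squared distances $\tilde\Delta$ as follows. For coincident points, $\tilde\Delta=0$. Otherwise let $i$ be the level of the lowest cell containing both $x$ and $y$. Let $\hat x,\hat y$ be fixed representatives of their cells of level $i-q$, and let $t_i=2^{i-j-6}$. Put
$$\tilde\Delta(x,y)=\begin{cases}(1+\eta)\,\psi(|\hat x-\hat y|)&\text{if }|\hat x-\hat y|\ge t_i,\\ 10\,\psi(2t_i)&\text{otherwise.}\end{cases}$$
In the second case we call the pair *blurred*. The *coarse cost* of a clustering of the points $\tilde x$ is given by the pair sum of Definition 2 with $\tilde\Delta$ in place of $\Delta$.

*Step 4.* A cluster *crosses* a cell if it has points $\tilde x$ both inside and outside the cell. The *width* of a clustering is the largest number of clusters that cross one cell of $\mathcal T$. Let $w$ be the constant of Theorem 9. Using Lemma 10, compute a clustering whose coarse cost is at most $e^\eta$ times the minimum over clusterings of width at most $w$. All these clusterings have at most $k$ clusters.

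The distances $|x-y|$ and $|\hat x-\hat y|$ differ by at most $\theta(\eta)t_i$. By Lemma 3, we always have $\tilde\Delta\ge\Delta$, and pairs that are not blurred have $\tilde\Delta\le(1+O(\eta))\Delta$. A blurred pair satisfies
$$|x-y|\le2^{i-j-5},\qquad\tilde\Delta(x,y)\le10\Psi(2^{i-j-5}).\tag{2}$$
In that case $B(x,|x-y|)$ is badly cut. So a fixed pair is blurred with probability at most $p$.

## 4. ANALYSIS

**Overview.**
We transform an optimal clustering in three stages. First we split clusters until few centers of similar size overlap anywhere. Then we reassign points so that few centers have long connections out of any region. These two stages do not depend on $\mathcal T$. Finally we repair the connections that $\mathcal T$ cuts badly, and obtain bounded width.

A *facility* $f$ consists of a *hub* $h_f\in\mathcal P$, a *size* $s_f\in\{0\}\cup[1,\infty)$, and a probability measure $\mu_f$ on $\mathcal P\cap B(h_f,s_f)$. Its center is $c_{\mu_f}$. Define
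$$\Delta(x,f)=\|\phi(x)-c_{\mu_f}\|^2,\qquad \mathrm{span}(x,f)=|x-h_f|+s_f,$$
$$\pi(x,f)=\Delta(x,f)+\gamma\Psi(\mathrm{span}(x,f)).$$
We call $\pi(x,f)$ the *price* of $f$ for $x$. By (1),
$$\gamma\Psi(\mathrm{span}(x,f))\le\pi(x,f)\le2\Psi(\mathrm{span}(x,f)).\tag{3}$$
The points assigned to a facility are its *clients*.

**A cluster can be split almost for free.**
The *size* $s$ of a cluster $C$ is the least radius for which some ball $B(h,s)$ with $h\in C$ contains at least $(1-\eta)|C|$ points of $C$. Fix such a *hub* $h$, and call $C\cap B(h,s)$ the *core*.

By minimality, each point of $C$ has at least $\eta|C|$ points of $C$ at distance $s$ or more. This gives the first inequality below:
$$|C|\Psi(s)\le20\,\mathbf{cost}(C)/\eta,\qquad\sum_{x\in C}\Psi(|x-h|+s)=O(\mathbf{cost}(C)/\eta).\tag{4}$$
For the second, a term with $|x-h|\le2s$ is at most $9\Psi(s)$. Any other term is at most $90\Delta(x,y)$ for every $y$ in the core, and we average over $y$.

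Put $\theta=\theta(\xi)$, $\beta=\gamma/(4A)$ and $M_1=13/(\theta^2\beta)$. Group the numbers $\tau=2^i$, $i\le H$, by the value of $\lfloor\log_{1+\xi}\varrho(\tau)\rfloor$. The largest number in each group is a *canonical scale*.

For each cell $u$ of $\mathcal G$ at a canonical scale $\tau$ we define a facility, the *depot* $g_u$. Its center is that of the smallest ball enclosing $\phi(u)$. If this ball has radius $R_u$, its measure is supported on $u$ and has $V=R_u^2\le\varrho(\tau)$. Its hub is any point of $u$. Its size is $\tau$ if $\tau\ge1$, and $0$ otherwise.

For a cluster of size $s>0$, take the largest power of two not exceeding $\theta\beta s$, and let $\tau$ be the canonical scale of its group. Lemma 3 gives
$$\tau\ge\theta\beta s/2,\qquad 2\varrho(\tau)\le(1+\xi)^2\psi(t)\ \text{ for all }t\ge\beta s,\qquad\Psi(\tau)\le80\Psi(s).\tag{5}$$
Note that $\tau$ can be far larger than $s$ when the kernel is flat.

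The *anchor* of the cluster is the cell of $\mathcal G$ at scale $\tau$ that contains $h$. The *depots of the anchor* are those of the cells of the same level within distance $M_1\tau$ of it. Their number is at most a bounded integer $J$.

To control repeated splitting we use the potential
$$T(C)=\min\{42\eta^{-2}\,\mathbf{cost}(C),\ \eta^{-1}|C|\Psi(\mathrm{diam}\,C)\}.$$

**Lemma 5.** *Let $C$ have positive size. There are a map $g$ from $C$ to the depots of its anchor and a random nonempty subset $C'\subset C$ such that*
$$\sum_{x\in C}\pi(x,g(x))=O(\mathbf{cost}(C)/\eta),\tag{6}$$
$$\mathbf E\Big[\mathbf{cost}(C')+\sum_{x\in C\setminus C'}\pi(x,g(x))\Big]\le(1+O(\xi))\,\mathbf{cost}(C),\tag{7}$$
$$\mathbf E\,T(C')\le T(C)-\mathbf{cost}(C).\tag{8}$$

**Proof.** Apply Lemma 4(ii) at level $\lfloor\log s\rfloor-1$. Some outcome partitions $C$ into sets of diameter at most $s/2$ and separates at most $\gamma|C|^2$ ordered pairs at distance less than $\beta s$.

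The sets that meet the core are the *inner parts*. They lie in $B(h,2s)$, and each has fewer than $(1-\eta)|C|$ points, by minimality of $s$. The remaining points, at most $\eta|C|$ of them, form one *outer part*. Let $C'$ be a random part, chosen with probability $|C'|/|C|$.

Call $x$ *remote* if $|x-h|>M_1\tau$. No inner point is remote. If $x$ is not remote, let $g(x)$ be the depot of its own cell at scale $\tau$. Among the cells of that scale that contain an inner point, let $u^*$ maximize $R_u$. For remote $x$, let $g(x)=g_{u^*}$.

The span from $x$ to $g(x)$ is at most $2\tau$ in the first case and at most $2|x-h|$ in the second. By (4) and (5),
$$\sum_{x\in C}\Psi(\mathrm{span}(x,g(x)))=O(\mathbf{cost}(C)/\eta).$$
This proves (6). Since $\gamma=\xi\eta$, it also allows us to replace $\pi(x,g(x))$ in (7) by $G(x):=\Delta(x,g(x))$.

Write $x\sim y$ if $x$ and $y$ lie in the same part. By the choice of probabilities,
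$$\mathbf E\Big[\mathbf{cost}(C')+\sum_{x\in C\setminus C'}G(x)\Big]=\frac1{2|C|}\Big(\sum_{x\sim y}\Delta(x,y)+\sum_{x\not\sim y}\big(G(x)+G(y)\big)\Big).\tag{9}$$
Consider a pair $x\not\sim y$. At least one of the two points, say $y$, is inner.

*Case (a): $x$ is not remote.* Then $G(x)+G(y)\le2\varrho(\tau)$. If $|x-y|\ge\beta s$, this is at most $(1+\xi)^2\Delta(x,y)$ by (5). For each of the at most $\gamma|C|^2$ remaining pairs it is at most $4\Psi(s)$. By (4), those pairs contribute $O(\xi)\mathbf{cost}(C)$ to (9).

*Case (b): $x$ is remote.* Each $z\in u^*$ satisfies
$$|y-z|\le4s+\tau\le9\tau/(\theta\beta)\le\theta(M_1\tau-2s)\le\theta|x-y|.$$
By (1) and Lemma 3(b), $G(x)\le(1+\xi)\Delta(x,y)-R_{u^*}^2$. Also $G(y)\le R_{u^*}^2$. Hence $G(x)+G(y)\le(1+\xi)\Delta(x,y)$.

This proves (7).

For (8), suppose first that the second term attains the minimum in $T(C)$. Every part has at most $(1-\eta)|C|$ points, so
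$$T(C')\le T(C)-|C|\Psi(\mathrm{diam}\,C)\le T(C)-\mathbf{cost}(C).$$
Now suppose that the first term attains it. An inner part has $T(C')\le|C|\Psi(s)/\eta\le20\eta^{-2}\mathbf{cost}(C)$. The outer part is chosen with probability at most $1/2$ and has cost at most $\mathbf{cost}(C)$. Thus $\mathbf E\,T(C')\le41\eta^{-2}\mathbf{cost}(C)$, which gives (8). □

**Few facilities of similar size overlap.**

**Lemma 6.** *There is a set $\mathcal F$ of at most $k$ facilities with*
$$\sum_{x\in\mathcal P}\min_{f\in\mathcal F}\pi(x,f)\le(1+O(\eta))\,\mathbf{OPT}$$
*and the following property. For all $z\in\mathcal P$, $R>0$ and $M\ge2$, the number of $f\in\mathcal F$ with $|z-h_f|\le Ms_f$ and $R\le\Psi(s_f)\le MR$ is at most a function of $\eta$, $d$ and $M$.*

**Proof.** We maintain a set of active clusters and a set of open depots. Each point belongs to an active cluster or has been retired to an open depot. Initially the optimal clusters are active and no depot is open. For a large absolute constant $\kappa$, let
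$$W=\sum_{C\text{ active}}\big(\mathbf{cost}(C)+\kappa\xi T(C)\big)+\sum_{x\text{ retired}}\pi(x,\text{depot of }x).$$
Initially $W\le(1+42\kappa\eta)\mathbf{OPT}$.

Put $N=J+\lceil J/\gamma\rceil$. While some $N$ active clusters of positive size share an anchor, perform the following step.

1. Open the depots of the anchor.
2. Dissolve the $J$ cheapest of the $N$ clusters, retiring each of their points $x$ to $g(x)$.
3. Replace each other cluster $C$ of the group by a part $C'$ from Lemma 5, and retire each $x\in C\setminus C'$ to $g(x)$. Choose the parts to minimize $W$.

Let $S$ be the total cost of the $N-J$ clusters that are split. By (7) and (8), splitting changes $W$ by at most $(O(\xi)-\kappa\xi)S$. The dissolved clusters have total cost at most $\gamma S$, so by (6) they add $O(\xi)S$. For large $\kappa$, therefore, $W$ does not increase. The total number of active clusters and open depots does not increase either. The process ends, since each step removes active clusters.

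Let $\mathcal F$ consist of the open depots and one facility for each remaining active cluster $C$. That facility has the hub and size of $C$ and the uniform measure on its core.

Suppose that a fraction $\eta'\le\eta$ of $C$ lies outside the core. By the decomposition of variance, the squared distance between the feature means of $C$ and of its core is at most $\frac{\eta'}{1-\eta'}\mathbf{cost}(C)/|C|$. Together with (4), this shows that the points of $C$ pay at most $(1+2\eta+O(\xi))\mathbf{cost}(C)$. The total price is thus at most $(1+O(\eta))W$.

It remains to count. Facilities of size $0$ are excluded by $R>0$. Regard the cell of a depot as its anchor. Then each facility of positive size has an anchor that contains its hub, at a canonical scale $\tau\ge\theta\beta s_f/2$. By (5) and Lemma 3(a), $\varrho(\tau)$ and $\Psi(s_f)$ agree up to a bounded factor.

There is only one canonical scale for each power of $1+\xi$. So the number of possible $\tau$ depends only on $\eta$, $d$ and $M$. For each $\tau$, the anchor must meet $B(z,2M\tau/(\theta\beta))$, and Lemma 4(i) bounds the number of such cells. Each anchor belongs to at most $N$ facilities. □

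**Few facilities have long connections.**
We shall use the following assignment rule twice. Fix a hierarchy and a linear order on a set of facilities. The *champion* of a cell $u$ of level $i$ is the first facility with $h_f\in u$ and $s_f\le2^i$, if there is one. An *offer* is a pair $(u,u')$ of cells of the same level such that $u$ has a champion. Given a finite ordered list of offers, a point *accepts* the first offer $(u,u')$ for which it lies in $u'$. It then becomes a client of the champion of $u$.

**Observation 7.** *(i) Two points in the same cell of level $i$ that accept offers of level at least $i$ accept the same offer.*

*(ii) If $f$ is the champion of a cell of level at least $i$, and $s_f\le2^i$, then $f$ is the champion of the cell of level $i$ that contains $h_f$.*

Indeed, in (i) both offers are available to both points. In (ii), every competitor in the smaller cell also competes in the larger one.

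**Lemma 8.** *There are a bounded number $w_0$ and an assignment $x\mapsto f(x)\in\mathcal F$ of total price at most $(1+O(\eta))\mathbf{OPT}$ with the following property. For each $r>0$ and each $U\subseteq\mathcal P$ of diameter at most $r$, at most $w_0$ facilities $f$ satisfy one of these conditions:*

*(A) $f$ has a client in $U$ with span at least $r$;*

*(B) $h_f\in U$, $s_f\le r$, and $f$ has a client with span at least $r$.*

**Proof.** Assign each point to a facility of least price, and put $M=6/\theta(\eta\gamma)$. A client $x$ of $f$ is *near* if $|x-h_f|\le Ms_f$, and *far* otherwise. Near clients keep their facilities, and far clients will be reassigned. We count separately the facilities for which the client in (A) or (B) is near and those for which it is far.

*Case (a): near clients.* Under either condition, $s_f\ge r/(M+1)$, and every $z\in U$ has $|z-h_f|\le(2M+1)s_f$.

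Suppose that $f$ and $f'$ both satisfy (A), and let $x\in U$ be the client of $f$. By (3),
$$\gamma\Psi(s_f)\le\pi(x,f)\le\pi(x,f')\le2(2M+2)^2\Psi(s_{f'}).$$
So the values $\Psi(s_f)$ under (A) agree up to a bounded factor. The same holds under (B), where $r/(M+1)\le s_f\le r$. Lemma 6 bounds both counts.

*Case (b): far clients.* Order $\mathcal F$ by decreasing $V(\mu_f)$. List all offers $(u,u')$ in $\mathcal G$ whose level $i$ lies in $[-\log M,H]$ and for which $\mathrm{dist}(u,u')\le M2^i$. The *value* of an offer is the largest price of the champion of $u$ for a point of $u'$. Order the list by increasing value, and let each far client accept an offer.

Let $x$ be a far client of $f$. Put $t=|x-h_f|$ and $i=\mathrm{lev}(t/M)$. Since $s_f\le2^i$, the cells $u\ni h_f$ and $u'\ni x$ of level $i$ form a listed offer. Let $f'$ be its champion, so that $V(\mu_{f'})\ge V(\mu_f)$.

For $x'\in u'$, the distances from $x'$ to the support of $f'$ differ from $t$ by at most $3\cdot2^i\le6t/M$. So do the distances from $x$ to the support of $f$. Also $\mathrm{span}(x',f')\le t+6t/M$. By (1) and Lemma 3,
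$$\pi(x',f')\le\pi(x,f)+5\eta\gamma\Psi(t)\le(1+5\eta)\pi(x,f).$$
The offer that $x$ accepts has no larger value. This proves the bound on the total price.

An offer of level $i$ gives span at most $(M+3)2^i$. So a span of at least $r$ requires a level of at least $i_0=\mathrm{lev}(r/(M+3))$. By Observation 7(i), condition (A) yields at most one facility for each cell of level $i_0$ that meets $U$. By Observation 7(ii), a facility under (B) is the champion of a cell that meets $U$ and has level between $i_0$ and $\mathrm{lev}(r)$. Lemma 4(i) bounds the number of all these cells. □

**The clustering of bounded width.**

**Theorem 9.** *There is a bounded number $w$ with the following property. Fix the outcome of Step 1. For each outcome of $\mathcal T$ one can choose a clustering of the points $\tilde x$, with at most $k$ clusters and width at most $w$, so that the expected coarse cost is at most*
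$$(1+O(\eta))\,\mathbf{OPT}+O(\eta)\Lambda .$$

**Proof.** Start with the assignment of Lemma 8. Put
$$r_x=\mathrm{span}(x,f(x)),\qquad a_x=|x-\ell(x)|,\qquad b_x=3(a_x+r_x).$$
These numbers do not depend on $\mathcal T$. By (3) and Lemma 3(a),
$$Z:=\sum_x\Psi(b_x)=O(\Lambda+\mathbf{OPT}/\gamma).\tag{10}$$

*Exchanging facilities.* For $\ell\in L$, let $f_\ell\in\mathcal F$ have the least span from $\ell$, and let $e_\ell$ be that span. Thus $e_{\ell(x)}\le a_x+r_x$.

The *partner* of a facility $f$ is a point $\ell$ with $f_\ell=f$ and least $e_\ell$, if there is one. Add empty slots to $\mathcal F$ until it has $k$ elements. Choose, independently of $\mathcal T$, an injection $\iota:L\to\mathcal F$ that sends each partner to its facility.

Whenever $B(\ell,2e_\ell)$ is badly cut, close $\iota(\ell)$ and open a facility of size $0$ at $\ell$. At most $k$ facilities are then open. Each member of $\mathcal F$ is closed with probability at most $p$.

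Every $\ell\in L$ now has an open facility at span at most $2e_\ell$ whose hub shares with $\ell$ a cell of level $\mathrm{lev}(2e_\ell)+j$. If the ball of $\ell$ is badly cut, use $\ell$ itself. Otherwise use $f_\ell$ if it is open. If it is closed, its partner $\ell'$ is open, and $|\ell-\ell'|\le e_\ell+e_{\ell'}\le2e_\ell$.

By Step 2, $\tilde x$ and $\ell(x)$ share a cell of level $\mathrm{lev}(a_x)+j$. Hence:

(∗) Each $\tilde x$ has an open facility at span at most $b_x$ whose hub shares with $\tilde x$ a cell of level $\mathrm{lev}(b_x)+j$.

*Assigning points.* Call $x$ *good* if it was not moved, $B(x,r_x)$ is not badly cut, and $f(x)$ is open. Otherwise $x$ is *bad*, which has probability at most $3p$. A good point stays with $f(x)$, and we put $i_x=\mathrm{lev}(r_x)$.

A bad point with $b_x=0$ takes the facility of (∗), and we put $i_x=-\infty$. The other bad points, at their locations $\tilde x$, accept offers in $\mathcal T$. For this, order the open facilities arbitrarily. List by increasing level $i$, for $0\le i\le\max_x\mathrm{lev}(b_x)$, all offers $(u,u')$ that have $\mathrm{dist}(u,u')\le2^i$ and a common ancestor of level $i+j$. By (∗), $x$ accepts an offer of some level $i_x\le\mathrm{lev}(b_x)$.

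The clients of each open facility form one cluster. For every point $x$, with final facility $f$, we have
$$s_f\le2^{i_x},\qquad\mathrm{span}(\tilde x,f)\le4\cdot2^{i_x},\qquad 2^{i_x}\le2b_x.\tag{11}$$
Moreover, $\tilde x$ and $h_f$ share a cell of level $i_x+j$.

*Width.* Let $v$ be a cell of level $i$. Suppose that $f$ has clients $x,y$ with $\tilde x\in v$ and $\tilde y\notin v$. If $i_x\le i-j$ and $i_y\le i-j$, both would lie in the level-$i$ cell of $h_f$. So one of the following holds:

- $i_x>i-j$;
- $i_y>i-j$, $\ h_f\in v$ and $s_f\le2^{i-j}$.

Call $x$ the *witness* in the first case, and $y$ in the second. Split $v$ into its at most $A^j$ cells $U$ of level $i-j$.

If the witness is good, its span exceeds $r=2^{i-j}$, so $f$ satisfies (A) or (B) of Lemma 8 for some $U$. For bad witnesses, Observation 7 leaves at most one facility per cell $U$ in each of the two cases. The width is therefore at most $w=A^j(w_0+2)$.

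*Cost.* The good points pay at most $(1+O(\eta))\mathbf{OPT}$ in total. By (3) and (11), a bad point pays $O(\Psi(b_x))$. So the expected cost of the clustering of the points $\tilde x$ is at most $(1+O(\eta))\mathbf{OPT}+O(p)Z$. Passing to the coarse cost multiplies this by $1+O(\eta)$, apart from the blurred pairs.

Let $\tilde x,\tilde y$ be a blurred pair in a cluster $C$, with $i_x\le i_y$. Their lowest common cell has level at most $i_y+j$. By (2),
$$|\tilde x-\tilde y|\le2^{i_y-5},\qquad\tilde\Delta(\tilde x,\tilde y)\le10\Psi(2^{i_y}).$$
If $y$ is bad, charge the pair to $y$. If $y$ is good and $x$ is bad, the span of $\tilde x$ is at least $r_y-2^{i_y-5}\ge2^{i_y-2}$. Then (11) gives $2^{i_y}\le32b_x$, and we charge the pair to $x$. An unordered pair has weight $1/|C|$ in the coarse cost. So each bad point $x$ is charged $O(\Psi(b_x))$, and the expected total is $O(p)Z$.

If both points are good, charge the pair to $y$. Let $C^0$ be the set of clients of $f(y)$ in Lemma 8, and let $n_y$ count the $x\in C^0$ for which $x,y$ is blurred. The charge to $y$ is at most $O(\Psi(b_y))\min(1,n_y/|C|)$.

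Since $C^0$ does not depend on $\mathcal T$, we have $\mathbf E\,n_y\le p|C^0|$. By Markov's inequality, at least half of $C^0$ is good except with probability $6p$, and in that event $|C|\ge|C^0|/2$. The expected charge to $y$ is thus $O(p)\Psi(b_y)$.

Altogether the expected coarse cost is at most $(1+O(\eta))\mathbf{OPT}+O(p)Z$. The theorem follows from (10) and $p=\eta\gamma$. □

## 5. APPLICATIONS

### 5.1 A Kernel k-Means PTAS

We first implement Step 4.

**Lemma 10.** *For a bounded $c$, Step 4 can be carried out in time $nD(\log n\Phi)^c$.*

**Proof.** Use the levels $-1,\dots,H$ of $\mathcal T$, omitting cells without points $\tilde x$. Each cell of level $-1$ is one location. Below it, attach a balanced binary tree on the points at that location. The resulting tree has height $h=O(\log n\Phi)$ and $O(nh)$ nodes.

Fix a best clustering of width at most $w$. At each location, merge the clusters that lie entirely there. This leaves the coarse cost unchanged, and now at most $w+1$ clusters cross each node.

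A *partial solution* at a node partitions its points into closed clusters and at most $w+1$ labelled open clusters. The *pieces* of a node of level $i$ are its at most $A^q$ cells of level $i-q$. A node of a binary tree has one piece. The *record* of a partial solution lists:

1. the number of points of each open cluster in each piece;
2. the sum of $\tilde\Delta$ over the ordered pairs in each open cluster;
3. the total coarse cost of the closed clusters.

At a leaf, the single point forms an open or a closed cluster. At an internal node we try every choice of one stored solution per child, every way to unite open clusters of different children, and every way to close some of the resulting clusters.

The new record can be computed from the old ones. Each piece of a child lies in a piece of the parent. For points in different children, $\tilde\Delta$ depends only on their pieces in the parent. Closing a cluster adds its pair sum, divided by twice its cardinality, to the third entry.

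Put $\alpha=\eta/(3h)$. Two records are *equivalent* if corresponding entries are both zero or have the same value of $\lfloor\alpha^{-1}\ln(\cdot)\rfloor$. From each class we store one solution with the fewest closed clusters, together with its exact record.

The fixed clustering induces a partial solution at each node, whose open clusters are the crossing ones. We claim that at a node of height $t$ some stored solution has no more closed clusters than the induced one, and matches its three kinds of entries within factors $e^{t\alpha}$, $e^{2t\alpha}$ and $e^{3t\alpha}$.

This follows by induction, combining the children as the fixed clustering does. New counts are sums of counts. New pair sums are nonnegative combinations of pair sums and of products of two counts. New closed costs are sums of old closed costs and of quotients of a pair sum by a sum of counts. Passing to the stored representative loses one more factor $e^\alpha$.

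At the root, return the cheapest stored solution with no open cluster and at most $k$ closed ones. Its coarse cost is at most $e^{3h\alpha}=e^\eta$ times that of the fixed clustering.

By Lemma 3(a), the nonzero entries of each kind lie within a factor $(n\Phi)^{O(1)}$ of each other. So there are $(h^2/\eta)^{O(wA^q)}$ classes per node. A node has at most $A$ children, and the number of ways to unite and close clusters is bounded. This gives the running time. □

**Theorem 11.** *For all $\epsilon\in(0,1)$ and $d\ge1$ there are a constant $c$ and a randomized algorithm with the following guarantee. The input is a multiset $\mathcal P\subset\mathbb R^D$, $D\ge2$, of $n$ points with doubling dimension at most $d$ and spread at most $\Phi$, an arbitrary integer $k\ge1$, and an evaluation oracle for an isotropic kernel. With probability at least $1-\delta$, the algorithm returns a partition into at most $k$ clusters of cost at most $(1+\epsilon)\mathbf{OPT}$. Its running time is $O(nD(\log n\Phi)^c\log(2/\delta))$.*

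**Proof.** Start with a single cluster and repeat the round of Section 3. If the output of a round has coarse cost $X$, compute
$$Y=(1+\eta)X+(1+1/\eta)\sum_x\Delta(x,\tilde x).$$
Since $\tilde\Delta\ge\Delta$, the inequality $\|u+v\|^2\le(1+\eta)\|u\|^2+(1+1/\eta)\|v\|^2$ shows that $Y$ bounds the cost of the output on $\mathcal P$.

Given Step 1, the sum in $Y$ has expectation at most $p\Lambda$. The expectation of $\Lambda$ is twice the cost of the previous clustering. By Theorem 9 and Lemma 10, consecutive rounds satisfy
$$\mathbf E\,Y_{t+1}\le(1+O(\eta))\,\mathbf{OPT}+O(\eta)\,\mathbf E\,Y_t,$$
where $Y_0$ is the initial cost.

We have $Y_0\le n\Phi^2\Psi(1)$. Some optimal cluster contains two distinct points, so $\mathbf{OPT}\ge\Psi(1)/20$. After $O(\log(n\Phi/\eta))$ rounds, therefore, $\mathbf E\,Y\le(1+O(\eta))\mathbf{OPT}$.

Since $Y\ge\mathbf{OPT}$, Markov's inequality gives $Y\le(1+\epsilon)\mathbf{OPT}$ with probability at least $1/2$. We make $\lceil\log(1/\delta)\rceil$ independent runs and return the clustering with the least $Y$. □

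### 5.2 Other Metrics

After Lemma 3, we used only the triangle inequality and the doubling property of the input.

**Corollary 12.** *Theorem 11 holds in every finite metric space of doubling dimension at most $d$ if $\psi(\mathrm{dist}(x,y))$ is a squared Hilbert distance on the input, $\psi$ is nondecreasing, and $\psi(t)/t^2$ is nonincreasing. The factor $D$ is replaced by the time to evaluate a distance.*

**Proof.** Take $\Psi=\psi$, $\varrho=\psi/2$ and $\theta(\xi)=\xi/3$. Parts (a) and (b) of Lemma 3 are immediate. For (c), the enclosing radius of the image of a set of diameter at most $t$ satisfies $R^2=V(\mu)\le\psi(t)/2$. □

### 5.3 Limits

**Theorem 13.** *For some $\epsilon_0>0$, it is NP-hard to approximate kernel k-means within $1+\epsilon_0$ in each of the following settings:*

*(i) the Gaussian kernel, with the dimension and bandwidth part of the input;*

*(ii) isotropic kernels on the line, given as explicit sums of cosines;*

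*(iii) translation-invariant kernels on $\mathbb R^D$, for any fixed $D$, given in the same way.*

**Proof.** Euclidean k-means is APX-hard on sets of distinct vectors in $\{0,1\}^m$, where $m$ is part of the input [4]. By Definition 2, it suffices to reproduce their squared distances, up to a common factor, with arbitrarily small constant relative error.

For (i), take $\sigma^2$ to be a large multiple of $m$. Then $2(1-e^{-t^2/\sigma^2})$ is within a factor $1\pm m/\sigma^2$ of $2t^2/\sigma^2$ for $t^2\le m$.

For (ii), let $Q$ be a large even multiple of $m$. Map $v$ to the integer $a(v)=\sum_{l=1}^mv_lQ^l$, which has polynomially many bits. Use the kernel
$$K(x,y)=\tfrac14\sum_{l=1}^m\cos\big(\pi(x-y)/Q^l\big),\qquad\text{so that}\qquad\psi(t)=\sum_{l=1}^m\sin^2\big(\pi t/(2Q^l)\big).$$
Modulo 2, the number $(a(v)-a(v'))/Q^l$ is within $1/(Q-1)$ of $v_l-v_l'$. Hence $\psi(|a(v)-a(v')|)$ is within $2m/(Q-1)$ of $|v-v'|^2$, which is at least 1 for $v\ne v'$.

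For (iii), place these points on the first coordinate axis and let the kernel ignore the other coordinates. □
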